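# Double descent of conjugate gradient estimators under benign overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study overparametrised linear models in which both early stopping and minimum-norm interpolation predict consistently, and we ask whether the estimators in between are consistent as well. For gradient flow and ridge regression they are. For conjugate gradients they are not: an iterate with training error $L$ below the noise variance $\sigma^2$ has excess test error $L(1-L/\sigma^2)+o(1)$, whatever the benign covariance and the signal. For regularly varying spectra we prove that the iteration cannot skip any part of this parabola. Its test error thus falls to $\sigma^2$, climbs to $5\sigma^2/4$ and falls to $\sigma^2$ again. We also determine the curve under a ridge penalty. The peak disappears exactly when the effective rank is of smaller order than the sample size.

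## 1 Introduction

Conjugate gradients (CG), known in statistics as partial least squares, regularise through the number of iterations. The analysis of this effect goes back to Nemirovskii [16] and was carried over to statistical models in [3, 9], among others. Hucker, Reiß and Stark [10] compare the whole CG path with gradient flow (GF). After a data-dependent time change $\tau_t$, they bound the in-sample risk of CG by a multiple of that of GF. Their bound transfers to the out-of-sample risk when the effective rank of the features is small relative to the sample size. They name benign overfitting, where this condition fails, as a topic for further study.

We observe $y=X\beta_0+\varepsilon\in\mathbb R^n$, where the rows of $X$ have covariance $\Sigma$ and the errors have variance $\sigma^2$. The algorithms start at zero and minimise
$$\mathcal E_\lambda(\beta)=\tfrac1{2n}\|y-X\beta\|^2+\tfrac\lambda2\|\beta\|^2,\qquad\lambda\ge0.$$
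The test error of $\beta$ is $\sigma^2+\ell(\beta)$, where
$$\ell(\beta)=\|\Sigma^{1/2}(\beta-\beta_0)\|^2$$
is the unpenalised out-of-sample loss.

In the benign regime of Bartlett, Long, Lugosi and Tsigler [1], the loss is small once the signal has been fitted, and it is small at the interpolator. Does CG stay consistent while it travels from the first point to the second?

The answer is negative, and the failure follows a universal law. For $\lambda=0$, Theorem 3.8 shows that all CG iterates simultaneously satisfy $\ell=\Psi(L)+o_{\mathbb P}(1)$, where $L$ is the mean squared training error and
$$\Psi(L)=\begin{cases}L-\sigma^2,&L\ge\sigma^2,\\ L(1-L/\sigma^2),&L\le\sigma^2.\end{cases}\tag{1.1}$$
For GF the second branch is zero. Since CG can take very long steps, it might simply jump over the parabola, and for some designs it does (Section 4). Our main result, Theorem 3.9, excludes this for regularly varying spectra. It covers the standard benign example with eigenvalues $j^{-1}\log^{-2}(j+1)$ and any fixed $\beta_0\in\ell^2$. The peak then has height $\sigma^2/4$, at a time where the constant in the in-sample comparison of [10] is bounded.

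The cause is that the CG residual is orthogonal to the fitted values. In a benign design, almost all of the noise lies on a tight cluster of small empirical eigenvalues. If the residual filter has value $u$ there, the cluster contributes $\sigma^2u(1-u)$ to the normalised inner product of residual and fit. CG cancels this amount by an error along the large eigenvalues, and such errors do not vanish out of sample.

The closest out-of-sample results concern filters that do not depend on the responses. These include the bounds for ridge regression in [17], their extension to gradient descent and monotone filters in [19, 11], and the risk formulas for analytic filters in [5]. The path of linear kernel methods up to interpolation is studied in [13]. Our Corollary 3.3 on GF is of this known type and serves as a benchmark. The filter of partial least squares has long been known to overshoot [7], and [12] describes a risk that first falls and then rises towards that of least squares. Double descent in the iteration number is explained in [8] by superposed bias–variance trade-offs of gradient descent. The peak found here occurs where gradient flow has none.

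The absence of jumps is a form of the Nevai condition for orthogonal polynomials [4]. For a fixed measure, that condition is related to regular variation in [6]. Our measures are discrete, depend on $n$ and are controlled only at one scale, so we give a direct proof. It is in the spirit of the lower bounds for local masses of orthogonal polynomials in [15].

## 2 Benign designs, gradient flow and conjugate gradients

We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. Matrix norms are spectral norms, and all limits are for $n\to\infty$.

Let $X=Z\Sigma^{1/2}$ with $\Sigma=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$, $\lambda_1\ge\lambda_2\ge\dots$, of finite trace and dimension $p\le\infty$. The entries of $Z$ are independent, centred, of unit variance and uniformly sub-Gaussian. The errors are i.i.d. and independent of $X$, with a fixed centred law of variance $\sigma^2>0$ and finite fourth moment. The quantities $p,\Sigma,\beta_0,\lambda$ may depend on $n$. The following condition is assumed throughout.

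**Condition (A).** There is $m=m_n$ such that $\nu:=\frac1n\sum_{j>m}\lambda_j>0$ satisfies
$$\frac mn\to0,\qquad\frac{\lambda_{m+1}}\nu\to0,\qquad(\nu+\lambda)\|\beta_0\|^2\to0,\qquad\|\Sigma^{1/2}\beta_0\|=O(1).$$

The effective rank condition of [1] reads $\sum_{j>m}\lambda_j^2=\epsilon n\nu^2$ with $\epsilon\to0$. It yields our second limit after enlarging $m$. Indeed, at most $\epsilon^{1/2}n$ of these eigenvalues exceed $\epsilon^{1/4}\nu$, and their sum is at most $\epsilon^{3/4}n\nu$.

By (A) we can fix a burn-in time $t_0=t_{0,n}>0$ with
$$\|\beta_0\|^2/t_0\to0,\qquad(\nu+\lambda)t_0\to0.\tag{2.1}$$

Put $K=\frac1nXX^\top$ and $K_\lambda=K+\lambda I$. Write $Y=y/\sqrt n=f+\xi$ with $f=X\beta_0/\sqrt n$ and $\xi=\varepsilon/\sqrt n$. Let $s_1\ge\dots\ge s_n$ be the eigenvalues of $K$, with orthonormal eigenvectors $v_j$. They are positive with probability tending to one (Lemma 3.1). Define the measure $\mu$ by
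$$\int\phi\,d\mu=\sum_{j}\frac{s_j}{s_j+\lambda}\langle Y,v_j\rangle^2\,\phi(s_j+\lambda).$$
A residual filter $R$ defines the estimator $\hat\beta(R)=n^{-1/2}X^\top K_\lambda^{-1}(I-R(K_\lambda))Y$. It satisfies
$$\|\hat\beta(R)\|^2=\int\frac{(1-R)^2}x\,d\mu,\qquad \mathcal E_\lambda(\hat\beta(R))-\min\mathcal E_\lambda=\frac12\int R^2d\mu .$$
The filter $e^{-tx}$ gives the GF estimator $\hat\beta^{\rm GF}_{\lambda,t}$, and $(1+tx)^{-1}$ gives the ridge estimator $\hat\beta^{\rm RR}_{\lambda+1/t}$.

Let $\tilde p$ be the number of atoms of $\mu$. For $k\le\tilde p$ the CG iterate is $\hat\beta^{\rm CG}_{\lambda,k}=\hat\beta(R_k)$. Here the *residual polynomial* $R_k$ minimises $\int R^2d\mu$ among polynomials of degree at most $k$ with $R(0)=1$. The normal equations give
$$\int R_k\,xq\,d\mu=0\quad(\deg q<k),\qquad L_k:=\int R_k^2\,d\mu=\int R_kP\,d\mu\quad(\deg P\le k,\ P(0)=1).\tag{2.2}$$
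For $\lambda=0$, $L_k$ is the training error $\frac1n\|y-X\hat\beta^{\rm CG}_{0,k}\|^2$. Linear interpolation defines $R_\tau$ and $\hat\beta^{\rm CG}_{\lambda,\tau}$ for real $\tau\in[0,\tilde p]$.

We use the following facts from [9, Lemma 4.5, Proposition 4.6, Lemma 4.7]. They hold for every measure with finitely many atoms in $(0,\infty)$. For $\tau>0$ the zeros $x_{1,\tau}<\dots<x_{\lceil\tau\rceil,\tau}$ of $R_\tau$ are positive, and those of $R_{\tilde p}$ are the atoms. The slope $\rho_\tau:=|R_\tau'(0)|=\sum_ix_{i,\tau}^{-1}$ increases strictly and continuously from $\rho_0=0$. On $[0,x_{1,\tau}]$ the polynomial $R_\tau$ is decreasing and convex, with
$$1-\rho_\tau x\le R_\tau(x)\le e^{-\rho_\tau x}.\tag{2.3}$$
Moreover, Nemirovskii's inequality holds:
$$\int R_\tau^2\,d\mu\le\int_{x<x_{1,\tau}}R_\tau\,d\mu .\tag{2.4}$$
The time change of [10] is $\tau_t=\inf\{\tau:\rho_\tau\ge2t\}\wedge\tilde p$.

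To exclude jumps we shall need a second condition.

**Condition (B).** There are $\gamma\in(0,2)$ and $\theta=\theta_n>0$ such that
$$\frac1{n\nu^2}\sum_j(\lambda_j\wedge a\theta)^2\to a^{2-\gamma}\ \text{ for all }a>0,\qquad\frac{\theta^2}{n\nu^2}\to0,\qquad\frac{\theta^3\|\beta_0\|^2}{\nu^2}\to0 .$$

Thus there are many eigenvalues of order $\theta$, they follow a power law, and they carry more noise than signal. Example 3.11 verifies both conditions in standard models.

## 3 Error analysis

Replacing $(X,\beta_0,\lambda,t)$ by $(X/\sqrt b,\sqrt b\,\beta_0,\lambda/b,bt)$ changes neither the losses nor the conditions. In all proofs, and in all statements of Sections 3.1–3.3 except the scale-invariant Corollary 3.3, we therefore normalise
$$\nu+\lambda=1,\qquad\text{so that}\quad\|\beta_0\|\to0,\quad t_0\to0 .$$

Convergence in probability may be checked along almost surely convergent subsequences. Randomness enters only through countably many $o_{\mathbb P}(1)$ terms in Lemmas 3.1 and 3.6. Outside these two lemmas we thus argue along a fixed realisation on which those terms tend to zero, with $n$ large. We may also assume $\nu\to\nu_0\in[0,1]$. Every $o(1)$ is uniform in the filter, the time and the iteration index.

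### 3.1 Loss of general filters and of gradient flow

As in [1, 17], we split the coordinates into the first $m$ (index 1) and the rest (index 2). Put $K^{(2)}=\frac1nX_2X_2^\top$ and
$$\delta=\|K^{(2)}/\nu-I\|\vee\|\tfrac1nZ_1^\top Z_1-I\|,\qquad B=[1-\delta\nu,1+\delta\nu],\qquad U=(1+\delta\nu,\infty).$$
We call $B$ the bulk. Let $\Pi$ be the spectral projection of $K_\lambda$ for $U$, and let $w=\mu(B)$.

**Lemma 3.1.** *We have $\delta=o_{\mathbb P}(1)$ and*
$$|s_j-\nu-\lambda_j\mathbf 1(j\le m)|\le\delta\,(\nu+\lambda_j\mathbf 1(j\le m)),\qquad j\le n.\tag{3.1}$$
*Moreover, $\|\Pi\xi\|=o_{\mathbb P}(1)$, $\|\xi\|^2=\sigma^2+o_{\mathbb P}(1)$, $w=\nu(\sigma^2+o_{\mathbb P}(1))$ and $\mu(\mathbb R)\le C+o_{\mathbb P}(1)$ for a constant $C$. For $\delta\le1$ the measure $\mu$ is supported in $B\cup U$. For every $\phi\ge0$,*
$$\int_U\phi\,d\mu\le2\|\phi(K_\lambda)^{1/2}\Pi\xi\|^2+2\|\beta_0\|^2\sup_{x\in U}x\phi(x).\tag{3.2}$$

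*Proof.* For a unit vector $v$ and the columns $Z_{\cdot j}$ of $Z$,
$$v^\top K^{(2)}v-\nu=\frac1n\sum_{j>m}\lambda_j\big(\langle Z_{\cdot j},v\rangle^2-1\big).$$
Bernstein's inequality and a $\frac14$-net of size $9^n$ give $\|K^{(2)}-\nu I\|=O_{\mathbb P}(\sqrt{\lambda_{m+1}\nu}+\lambda_{m+1})$. The other term in $\delta$ is $O_{\mathbb P}(\sqrt{m/n})$ by [18, Theorem 4.6.1]. Since $\frac1nX_1^\top X_1$ lies between $(1\pm\delta)\Sigma_1$, Weyl's inequality gives (3.1). This yields the claim on the support, and $\operatorname{rank}\Pi\le m$.

For a symmetric matrix $A$ depending only on $X$,
$$\mathbb E[\xi^\top A\xi\,|\,X]=\tfrac{\sigma^2}n\operatorname{trace}A,\qquad\operatorname{Var}(\xi^\top A\xi\,|\,X)=O\big(n^{-2}\operatorname{trace}A^2\big).\tag{3.3}$$
This proves the claims on $\xi$. The singular value decomposition of $X$ gives $\sum_j\langle f,v_j\rangle^2/s_j\le\|\beta_0\|^2$. This implies (3.2) and $\|(I-\Pi)f\|=o_{\mathbb P}(1)$. On the bulk, $s_j/(s_j+\lambda)=\nu(1+O(\delta))$, which yields the formula for $w$. Finally, $\mu(\mathbb R)\le\|Y\|^2$ and $\|f\|\le\sqrt{1+\delta}\,(\|\Sigma^{1/2}\beta_0\|+\|\beta_0\|)$. ∎

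In particular, (3.2) gives
$$\int_Ux^{-1}d\mu=o(1),\qquad\int_Ue^{-\rho x}d\mu\le\frac{\|\beta_0\|^2}\rho+o(1)\quad\text{uniformly in }\rho>0.\tag{3.4}$$
Next we show that only the residual on $U$ matters out of sample. The filter may depend on the data.

**Proposition 3.2.** *Uniformly over all filters with $\|\hat\beta(R)\|\le\|\hat\beta(0)\|$ and $\int R^2d\mu\le\mu(\mathbb R)$,*
$$\ell(\hat\beta(R))=\int_UgR^2\,d\mu+o(1),\qquad g(x)=\frac{(x-1)^2}{x(x-\lambda)} .$$
*On $U$ we have $(1-2/x)_+\le g\le1$.*

*Proof.* Write $\hat\beta(R)=n^{-1/2}X^\top b$ with $b=K_\lambda^{-1}(I-R(K_\lambda))Y$, and put $\Delta=\hat\beta(R)-\beta_0$. Then
$$(1-\delta)\nu\|b\|^2\le\|\hat\beta(R)\|^2\le\int x^{-1}d\mu=O(1).$$
Hence $\|\Sigma_2^{1/2}\Delta_2\|^2\le\lambda_{m+1}\|\Delta\|^2=o(1)$. For the first block,
$$\|\Sigma_1^{1/2}\Delta_1\|^2=(1+O(\delta))\,\|n^{-1/2}X_1\Delta_1\|^2 .$$
We have $\|(K^{(2)}-\nu I)b\|\le\delta\nu\|b\|=o(1)$ and $\|n^{-1/2}X_2\beta_{0,2}\|=o(1)$. Up to $o(1)$ in norm, $n^{-1/2}X_1\Delta_1$ therefore equals
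$$(K_\lambda-I)b-f=-(I-K_\lambda^{-1})R(K_\lambda)Y+(I-K_\lambda^{-1})\xi-K_\lambda^{-1}f .$$
The last two terms have norms at most $2\delta\|\xi\|+\|\Pi\xi\|$ and $2\|\beta_0\|$. The first has squared norm $\int gR^2d\mu$. On $B$ we have $g\le4\delta^2$. On $U$ the bounds for $g$ follow from $x-1\le x-\lambda\le x$. ∎

**Corollary 3.3.** *In probability, $\sup_{t\ge t_0}\big(\ell(\hat\beta^{\rm GF}_{\lambda,t})\vee\ell(\hat\beta^{\rm RR}_{\lambda+1/t})\big)\to0$.*

*Proof.* Both filters satisfy $0\le R\le(1+tx)^{-1}$. By (3.2), $\int_UR^2d\mu\le2\|\Pi\xi\|^2+\|\beta_0\|^2/(2t_0)\to0$. ∎

### 3.2 Loss of conjugate gradients

Orthogonality replaces the pointwise bounds on the filter that were available for GF.

**Lemma 3.4.** *For all $\tau\in[0,\tilde p]$,*
$$\int\frac{R_\tau(1-R_\tau)}x\,d\mu=\rho_\tau\int R_\tau\,d\mu,\qquad\int\frac{R_\tau^2+(1-R_\tau)^2}x\,d\mu\le\int\frac{d\mu}x .\tag{3.5}$$
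*Proposition 3.2 applies to $R_\tau$. If $2t_0\le\rho_\tau\le\frac12$, then*
$$\int_UR_\tau^2\,d\mu\le2w\rho_\tau+o(1).\tag{3.6}$$

*Proof.* For $\tau\in[k,k+1]$ we have $(1-R_\tau)/x=\rho_\tau+xq$ with $\deg q<k$. Both $R_k$ and $R_{k+1}$ are orthogonal to $xq$, which proves the identity. Its right-hand side is non-negative, because $\int R_\tau d\mu$ lies between $L_{k+1}$ and $L_k$. This gives the inequality in (3.5). Together with (2.4), it verifies the hypotheses of Proposition 3.2.

If $\rho_\tau\le\frac12$, then $x_{1,\tau}\ge2$. Now (2.3) and (2.4) give
$$\int_UR_\tau^2\,d\mu\le\int_BR_\tau(1-R_\tau)\,d\mu+\int_Ue^{-\rho_\tau x}d\mu .$$
The first term is at most $2w\rho_\tau$. The second is $o(1)$ by (3.4) and (2.1). ∎

**Proposition 3.5.** *Put $u_k=(1-\rho_k)_+$. Uniformly in $k\le\tilde p$,*
$$\int_B(R_k-u_k)^2d\mu+\int_U\frac{R_k^2}x\,d\mu=o(1),\qquad\ell(\hat\beta^{\rm CG}_{\lambda,k})=L_k-wu_k^2+o(1).\tag{3.7}$$
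*Uniformly over $k$ with $\rho_k\ge2t_0$,*
$$L_k=wu_k+o(1).\tag{3.8}$$

*Proof.* The second part of (3.7) follows from the first and Proposition 3.2. Put $h=\int_Ux^{-1}R_k^2\,d\mu$.

If $\rho_k<2t_0$, then $u_k=1+o(1)$, and $R_k=1+o(1)$ on $B$ by (2.3). The inequality in (3.5) and (3.4) give $h=o(1)$, as required.

Now let $\rho_k\ge2t_0$ and put $s=\tau_{t_0}\le k$. Take $P=R_s$ in (2.2). By the Cauchy–Schwarz inequality, (2.3) and (3.6),
$$\Big|L_k-\int_BR_k\,d\mu\Big|^2\le L_k\Big(\int_B(1-R_s)^2d\mu+\int_UR_s^2\,d\mu\Big)=o(1).\tag{3.9}$$

Suppose first that $x_{1,k}\le1+\delta\nu$. At atoms below $x_{1,k}$, convexity gives $R_k\le1-x/x_{1,k}\le2\delta$. Hence $L_k=o(1)$ by (2.4). Also $u_k\le\delta$, because $\rho_k\ge1/x_{1,k}$. All claims follow.

Suppose next that $x_{1,k}>1+\delta\nu$, and put $u=R_k(1)\in(0,1)$. Since $R_k$ is convex, decreasing and $[0,1]$-valued on $[0,1+\delta\nu]$, we have $|R_k-u|\le2\delta$ on $B$. Thus (3.9) gives $L_k=wu+o(1)$. By (3.4) and the Cauchy–Schwarz inequality, $\int_Ux^{-1}|R_k|\,d\mu=o(1)$. The identity in (3.5) becomes
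$$h+wu(u-1+\rho_k)=(1+\rho_k)\,o(1).$$
If $\rho_k\le1$, then $0\le u-1+\rho_k\le u$ by (2.3), so $h+w(u-u_k)^2=o(1)$. If $\rho_k>1$, then $u-1+\rho_k\ge\rho_ku$, so $wu^2=o(1)$ and hence $L_k=o(1)$. In both cases the claims follow. ∎

### 3.3 Step sizes of conjugate gradients

It remains to determine which values the $u_k$ take. In this subsection we assume (B) and $\nu_0>0$, and we write $d\omega=x^2d\mu$.

**Lemma 3.6.** *We have $\theta\to\infty$. With $c_0=\sigma^2\nu_0^2(1-\gamma/2)$, for all rational $0<a<a'$,*
$$\theta^2\mu\big((a\theta,a'\theta]\big)=c_0\big(a^{-\gamma}-a'^{-\gamma}\big)+o_{\mathbb P}(1),\tag{3.10}$$
$$\int_U\Big(1+\frac x{a\theta}\Big)^{-4}d\omega\le16\sigma^2a^{2-\gamma}+o_{\mathbb P}(1).\tag{3.11}$$

*Proof.* The first expression in (B), taken at $a=1$, is at most $\frac mn(\theta/\nu)^2+\lambda_{m+1}/\nu$. This forces $\theta\to\infty$.

Let $N(x)=\#\{j:\lambda_j>x\}$, so that $\sum_j(\lambda_j\wedge r)^2=\int_0^r2xN(x)\,dx$. As $N$ is monotone, taking difference quotients in (B) gives
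$$\frac{\theta^2N(a\theta)}{n\nu^2}\to(1-\gamma/2)\,a^{-\gamma}.$$
By (3.1), the eigenvalue counting function of $K_\lambda$ has the same limit in probability.

Let $\Pi'$ be the spectral projection of $K_\lambda$ for $(a\theta,a'\theta]$. By (3.3), the conditional mean of $\theta^2\|\Pi'\xi\|^2$ tends to $c_0(a^{-\gamma}-a'^{-\gamma})$, and its conditional variance is $O_{\mathbb P}(\theta^2/n)=o_{\mathbb P}(1)$. Also $\theta^2\|\Pi'f\|^2\le a'\theta^3\|\beta_0\|^2\to0$, and the weights $s_j/(s_j+\lambda)$ tend to one on this interval. This proves (3.10).

For (3.11), apply (3.2) to $\phi=x^2(1+x/r)^{-4}$ with $r=a\theta$. The signal term vanishes because $x\phi\le r^3$. Since $\phi\le(x\wedge r)^2$, (3.1) gives for $\delta\le1$
$$\frac1n\operatorname{trace}\big(\phi(K_\lambda)\Pi\big)\le\frac8n\Big(m+\sum_j(\lambda_j\wedge r)^2\Big)\le8a^{2-\gamma}+o(1).$$
By (3.3), the noise term has conditional variance $O(r^2/n)=o(1)$. ∎

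By monotonicity, (3.10) holds uniformly for $a,a'$ in compact subsets of $(0,\infty)$.

We also use Boole's identity [14]. For a positive measure $\chi$ with finitely many atoms and $v>0$, the set $\{z\in\mathbb R:|\int(z-x)^{-1}d\chi(x)|>v\}$ has Lebesgue measure $2\chi(\mathbb R)/v$. Consequently, for a signed measure $\chi$ with finitely many atoms in $(0,\infty)$ and $r>0$,
$$\Big|\int\frac{d\chi(x)}{z-x}\Big|\le64\int\frac{d|\chi|(x)}{r+x}\quad\text{for }z\in[r,2r]\text{ outside a set of measure at most }r/4.\tag{3.12}$$
To see this, use $|z-x|\ge(r+x)/4$ for $x>3r$. On $(0,3r]$ apply Boole's identity to the positive and negative parts of $\chi$, with $v=8|\chi|((0,3r])/r$.

**Proposition 3.7.** *We have $\max_{k<\tilde p}(u_k-u_{k+1})\to0$.*

A long step would require an orthogonal polynomial with a fixed share of its squared norm on the bulk. We show that a fixed share would then also lie on one of the dyadic intervals above $\theta$ where, by the pigeonhole principle, there is almost none.

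*Proof.* **Step 1: the increments.** For $j<\tilde p$ put
$$d_j=\rho_{j+1}-\rho_j,\qquad Q_j=\frac{R_j-R_{j+1}}{d_j\,x},\qquad D_j=\int xQ_j^2\,d\mu .$$
Then $Q_j$ has degree $j$ and $Q_j(0)=1$. By (2.2), it is orthogonal in $L^2(\omega)$ to all polynomials of lower degree. Hence $Q_j$ is the $j$-th residual polynomial of the measure $x\,d\mu$. In particular, $D_j=\int xQ_j\,d\mu$, and $D_j$ is non-increasing in $j$.

By (2.2), both $\int(R_j-R_{j+1})^2d\mu$ and $\int(R_j-R_{j+1})\,d\mu$ equal $L_j-L_{j+1}$. Therefore
$$\int Q_j^2\,d\omega=\frac{L_j-L_{j+1}}{d_j^2}=\frac{D_j}{d_j}.\tag{3.13}$$
The polynomials $R_0,\dots,R_j$ are orthogonal in $L^2(x\,d\mu)$, and $Q_j$ is their affine combination of minimal norm. It is thus a convex combination, so $|Q_j'(0)|\le\rho_j$.

Suppose the proposition fails. Along a subsequence there are then $c>0$ and $k=k_n$ with $\rho_k\le1-c$ and $d_k\ge c$. Write $Q=Q_k$ and $d\pi=Q^2d\omega$. On $B$ we have $Q\ge1-\rho_kx\ge c/2$ by (2.3). With (3.13) we obtain constants $c_1,M>0$ such that
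$$\pi(B)\ge c_1,\qquad\pi(\mathbb R)\le M .$$

We also have
$$D_k\ge w-o(1).\tag{3.14}$$
If $\rho_k<2t_0$, this follows from $Q\ge1-o(1)$ on $B$. Otherwise (2.2) gives
$$L_k^2=\Big(\int R_kQ\,d\mu\Big)^2\le D_k\int x^{-1}R_k^2\,d\mu .$$
By Proposition 3.5, the left-hand side is $w^2u_k^2+o(1)$ and the last integral is $wu_k^2+o(1)$. Since $u_k\ge c$, (3.14) follows.

**Step 2: for fixed $a$, the number of zeros of $Q$ in $(0,a\theta]$ is bounded.** Assume that this number tends to infinity along a subsequence. Let $S$ be the residual polynomial of degree $k-1$ for $\omega$. Expanding in the orthogonal basis $Q_0,\dots,Q_{k-1}$ and minimising under $S(0)=1$ gives
$$\Big(\int S^2d\omega\Big)^{-1}=\sum_{j<k}\Big(\int Q_j^2\,d\omega\Big)^{-1}=\sum_{j<k}\frac{d_j}{D_j}\le\frac{\rho_k}{D_k}.$$
By (3.14), $\int S^2d\omega\ge w/(1-c)-o(1)$.

The polynomial $(Q_{k-1}-Q_k)/x$ is proportional to $S$, since it has the same degree and the same orthogonality relations. The zeros of the consecutive orthogonal polynomials $Q_{k-1}$ and $Q_k$ interlace. Hence $S$ vanishes between any two consecutive zeros of $Q_k$, and $\theta|S'(0)|\to\infty$.

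Apply (2.3) and (2.4) to $\omega$, and use $e^{-4y}\le(1+y)^{-4}$ and (3.11). For every rational $a'>0$ this gives
$$\int S^2d\omega\le\int e^{-|S'(0)|x}d\omega\le w+16\sigma^2a'^{\,2-\gamma}+o(1).$$
For small $a'$ the two bounds contradict each other.

**Step 3: an interval with little mass.** Put
$$\eta(r)=\int_{x>r/2}\frac r{r+x}\,d\pi(x).$$
Summing a geometric series under the integral gives $\sum_{i\ge1}\eta(2^i\theta)\le4M$. Fix an integer $J\ge1024M/c_1$. Along a further subsequence there is a fixed $a\in\{2,4,\dots,2^J\}$ such that $r=a\theta$ satisfies
$$\eta(r)\le4M/J,\qquad\pi([r,2r])\le3\eta(r)\le12M/J.\tag{3.15}$$
The constants $C_2,c_2,c_3>0$ below do not depend on $J$, $a$ or $n$.

**Step 4: $Q$ is large on half of this interval.** Consider the Cauchy transforms
$$G(z)=\int\frac{d\pi(x)}{z-x},\qquad W(z)=\int\frac{Q(x)\,d\omega(x)}{z-x}.$$
Orthogonality of $Q$ to $x\mapsto(Q(z)-Q(x))/(z-x)$ gives $G=QW$ away from the atoms.

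For $z\in[r,2r]$, the part of $\pi$ on $(0,r/2]$ contributes at least $c_1/(2r)$ to $G(z)$. We apply (3.12) to the remaining part. Outside a set of measure at most $r/4$,
$$G(z)\ge\frac{c_1}{2r}-\frac{64\,\eta(r)}r\ge\frac{c_1}{4r}.$$

All zeros of $Q$ are positive, so $Q(-r)\ge1$ and $|W(-r)|\le|G(-r)|\le M/r$. Furthermore,
$$W(z)-W(-r)=(z+r)\int\frac1{z-x}\,\frac{Q(x)\,d\omega(x)}{r+x}.$$
We apply (3.12), the Cauchy–Schwarz inequality and (3.11), noting that $\omega(B)=O(1)$ and $a\ge1$. Outside a second set of measure at most $r/4$,
$$|W(z)|\le\frac Mr+\frac{192\sqrt M}r\Big(\int(1+x/r)^{-4}d\omega\Big)^{1/2}\le\frac{C_2\,a^{1-\gamma/2}}r .$$
Since $G=QW$, the set
$$E=\{z\in[r,2r]:Q(z)^2\ge c_2a^{\gamma-2}\},\qquad c_2=\big(c_1/(4C_2)\big)^2,$$
has Lebesgue measure $|E|\ge r/2$.

**Step 5: the contradiction.** The function $\log|Q|$ is concave on every interval free of zeros. By Step 2, $E$ is therefore a union of intervals whose number is bounded in $n$. Applying the uniform version of (3.10) to each of them gives
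$$\omega(E)\ge r^2\mu(E)\ge a^2c_0\gamma(2a)^{-\gamma-1}\frac{|E|}\theta-o(1)\ge c_3a^{2-\gamma}-o(1).$$
Hence $\pi([r,2r])\ge c_2c_3-o(1)$. For $J$ large this contradicts (3.15). ∎

### 3.4 Main results

We state the results in the original scale. The first one holds for every design satisfying (A).

**Theorem 3.8.** *Under (A), in probability,*
$$\max_{k:\ \rho_k\ge2t_0}\Big|\ell(\hat\beta^{\rm CG}_{\lambda,k})-\sigma^2\nu\rho_k\big(1-(\nu+\lambda)\rho_k\big)_+\Big|\to0 .$$
*For $\lambda=0$, with the training errors $L_k$ and $\Psi$ from (1.1), in probability,*
$$\max_{0\le k\le\tilde p}\big|\ell(\hat\beta^{\rm CG}_{0,k})-\Psi(L_k)\big|\to0 .$$

*Proof.* For $\rho_k\ge2t_0$, (3.7) and (3.8) give the loss $wu_k(1-u_k)+o(1)$. Since $w=\nu\sigma^2+o(1)$, this is the first claim. For $\lambda=0$ we have $\nu=1$, and by (3.8) the same expression equals $\Psi(L_k)+o(1)$. For $\rho_k<2t_0$, (3.7) gives the loss $L_k-\sigma^2+o(1)$. As the loss is non-negative, this is again $\Psi(L_k)+o(1)$. ∎

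Under (B) the iteration traverses the entire parabola.

**Theorem 3.9.** *Under (A) and (B), in probability,*
$$\sup_{t\ge t_0}\Big|\ell(\hat\beta^{\rm CG}_{\lambda,\tau_t})-2\sigma^2\nu t\,\big(1-2(\nu+\lambda)t\big)_+\Big|\to0 .$$
*The peak is attained by an actual iterate:*
$$\max_{k:\ \rho_k\ge2t_0}\ell(\hat\beta^{\rm CG}_{\lambda,k})=\frac{\sigma^2}4\,\frac\nu{\nu+\lambda}+o_{\mathbb P}(1).$$

**Remark 3.10.** The effective rank $\mathcal N(\lambda)=\sum_j\lambda_j/(\lambda_j+\lambda)$ used in [10] satisfies
$$\frac\nu{\lambda+\lambda_{m+1}}\le\frac{\mathcal N(\lambda)}n\le\frac mn+\frac\nu\lambda .$$
The height of the peak is therefore $\frac{\sigma^2}4\big(1+n/\mathcal N(\lambda)\big)^{-1}+o_{\mathbb P}(1)$. Under (A) and (B), the CG path is uniformly consistent after the burn-in if and only if $\mathcal N(\lambda)=o(n)$. By Corollary 3.3, GF needs no such condition.

*Proof of Theorem 3.9.* Since $B$ contains an atom, $\rho_{\tilde p}\ge1/(1+\delta)$. For $t\ge t_0$ we thus have
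$$\rho_{\tau_t}\ge2t_0,\qquad|\rho_{\tau_t}\wedge1-2t\wedge1|\le\delta .$$

If $\nu_0=0$, then (2.3), (2.4) and (3.4) give $\int R_{\tau_t}^2d\mu\le w+o(1)=o(1)$. By Proposition 3.2, all terms in the theorem tend to zero.

Let $\nu_0>0$ and put $k_0=\lceil\tau_{t_0}\rceil$. Since $\rho_{k_0-1}<2t_0$, Proposition 3.7 gives $\rho_{k_0}\to0$. For $\tau_t\le k_0$ we then have $t=o(1)$, and the loss is $o(1)$ by (3.6).

For $\tau_t\in[k,k+1]$ with $k\ge k_0$, (3.8) and Proposition 3.7 give
$$\int(R_{\tau_t}-R_k)^2d\mu\le L_k-L_{k+1}=w(u_k-u_{k+1})+o(1)=o(1).\tag{3.16}$$
By Proposition 3.2, the losses at $\tau_t$ and at $k$ differ by $o(1)$. Also $u_k=(1-2t)_++o(1)$, so Theorem 3.8 yields the first claim.

Finally, $u_k$ decreases from $1$ to $o(1)$ in steps of size $o(1)$. Some iterate therefore has $u_k=\frac12+o(1)$, which gives the second claim. ∎

**Example 3.11.** Let $\lambda=0$ and $\|\beta_0\|=O(1)$.

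(i) Take $p=\infty$ and $\lambda_j=j^{-1}\log^{-\alpha}(j+1)$ with $\alpha>1$, the benign sequences of [1]. With $m=\lceil n/\sqrt{\log n}\,\rceil$,
$$\nu=\frac{1+o(1)}{(\alpha-1)\,n\log^{\alpha-1}n},\qquad\sum_j(\lambda_j\wedge r)^2=\frac{(2+o(1))\,r}{\log^\alpha(1/r)}\quad(r\downarrow0).$$
Then $\lambda_{m+1}/\nu=O(1/\sqrt{\log n})$, so (A) holds. Define $\theta$ by $\sum_j(\lambda_j\wedge\theta)^2=n\nu^2$. It is of order $\nu\log n$, and (B) holds with $\gamma=1$. By Karamata's theorem [2, Section 1.5], the same argument covers every fixed summable sequence that is regularly varying of index $-1$. There one lets $m/n\to0$ slowly, and both $\nu$ and $\theta$ equal $n^{-1+o(1)}$.

At $t=1/(4\nu)$ the CG loss tends to $\sigma^2/4$, while the GF loss tends to zero. The spectral constant $C_{t,0}$ of [10] is, by its definition, at most $\min\{s_j:s_j\ge2\nu\}/s_n$. By (3.1) this ratio tends to $2$. So the in-sample comparison holds with an absolute constant at the time where the ratio of the out-of-sample losses diverges.

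(ii) Take $\lambda_j=j^{-\alpha}+n^{1-s}/p$ for $j\le p$, with $\alpha>1$, $p/n\to\infty$ and $\frac{3\alpha}{2\alpha+2}<s<\alpha$. For $m=\lceil n^{s'}\rceil$ with $s/\alpha<s'<1$, (A) holds with $\nu=(1+o(1))n^{-s}$. The isotropic part has sum of squares $o(n\nu^2)$. Hence the first limit in (B) holds with $\gamma=1/\alpha$ and $\theta^{2-1/\alpha}$ proportional to $n^{1-2s}$. The other two expressions in (B) are $O(\theta^{1/\alpha})$ and $O(n\theta^{1+1/\alpha})$, and both tend to zero.

The peak affects stopping rules based on the training error. An underestimated noise variance leaves GF consistent, but not CG.

**Corollary 3.12.** *Assume (A), (B) and $\lambda=0$, and fix $\kappa\in(0,\sigma^2)$. Stop each method as soon as its training error is at most $\kappa$. In probability, the GF loss tends to $0$ and the CG loss tends to $\kappa(1-\kappa/\sigma^2)$.*

*Proof.* The GF training error at time $t_0$ is at least $we^{-4t_0}\to\sigma^2$. Hence GF stops after $t_0$, and Corollary 3.3 applies. For CG, $L_{k_0}\to\sigma^2$ by (3.8), and all later decrements are $o(1)$ by (3.16). The training error at the stopping index thus tends to $\kappa$, and Theorem 3.8 applies. ∎

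## 4 An explicit illustration

A single spike shows the mechanism within one step. It also shows that Theorem 3.9 needs a condition beyond (A). Take $\lambda=0$, Gaussian errors, $\lambda_1=1$, and $n^2$ further eigenvalues equal to $n^{-3/2}$. For bounded $\beta_0$, (A) holds with $m=1$ and $\nu=n^{-1/2}$. In the original scale, $\mu$ has mass $\sigma^2+o_{\mathbb P}(1)$ in $[(1-\delta)\nu,(1+\delta)\nu]$ and one further atom at $s_1\to1$. The first step size is $\rho_1=\int x\,d\mu/\int x^2d\mu$.

For $\beta_0=0$, the atom at $s_1$ has mass $\sigma^2\zeta^2/n$ with $\zeta\sim N(0,1)$. Hence $\nu\rho_1=(1+\zeta^2)^{-1}+o_{\mathbb P}(1)$, and Theorem 3.8 gives
$$\ell(\hat\beta^{\rm CG}_{0,1})=\frac{\sigma^2\zeta^2}{(1+\zeta^2)^2}+o_{\mathbb P}(1).$$
To make progress on the bulk, the line search chooses a step of order $\sqrt n$. This amplifies the noise of order $n^{-1/2}$ on the spike to order one.

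For $\beta_0=(1,0,\dots,0)^\top$, the atom at $s_1$ has mass tending to one. Then $\rho_1\to1$ and $L_1\to\sigma^2$. Comparison with the polynomial $(1-x/s_1)(1-x/\nu)$ gives $L_2\to0$. By Theorem 3.8, all iterates $k\ge1$ are consistent: the second step jumps over the parabola.

## 5 Conclusion

Under benign overfitting, CG and GF converge to the same consistent estimator, yet their paths differ in test error by up to a quarter of the noise variance. The parabola (1.1) follows from the orthogonality that defines CG and does not depend on the shape of the spectrum. The spectrum and the signal decide which of its points are visited, and under (B) the visited points become dense.

These results do not say that the best CG iterate is poor, since consistent iterates exist on both sides of the peak. They are asymptotic and assume exact arithmetic. The argument of Proposition 3.7 gives no rate, and in Example 3.11(i) the relevant scales separate only logarithmically. Finite-sample bounds for the size of the steps remain open.
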